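# Optimal Probabilistic Generation of XML Documents beyond Binary Schemas

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the task of fitting a continuation-test generator, by maximum likelihood, to a corpus of XML document skeletons whose schema has unary key, inclusion, and domain constraints. Abiteboul, Amsterdamer, Deutch, Milo, and Senellart placed this task in $\mathrm{FP}^{\mathrm{NP}}$ for *binary* schemas. We remove the restriction and determine the complexity. Every schema and corpus have an optimal generator, once probability zero is refined to a priority order, and this generator can be computed to any given number of bits in polynomial time with one round of NP queries. Without an oracle, the time is $2^{O(n)}$ times the size of the corpus, up to factors polynomial in bit lengths, where $n$ is the number of states and labels. The task is complete for $\mathrm{FP}^{\mathrm{NP}}_{\parallel}$, and the exponent $O(n)$ is optimal under the Exponential Time Hypothesis. Approximation is needed because the optimum may not be expressible by radicals. Finally, we show that almost-sure termination of the optimal generator is undecidable, and that some schemas have no equivalent schema that guarantees it for all corpora.

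## 1 Introduction

An XML schema becomes a generative model when probabilities are attached to the transitions of its automata. If the schema has integrity constraints, some choices lead to partial documents that cannot be completed. A *continuation-test generator* (ct-generator), introduced by Abiteboul, Amsterdamer, Deutch, Milo, and Senellart [1], discards these choices at each step and renormalizes the probabilities of the others. The problem `OPT-GEN` asks for the generator under which a given corpus is most likely.

The main result of [1] for schemas with constraints, their Theorem 4, puts `OPT-GEN` in $\mathrm{FP}^{\mathrm{NP}}$ when the schema is *binary*, that is, when at most two transitions leave each state. Even the minimal automaton of $(\mathsf a\mid\mathsf b)^*$ violates this condition, since stopping is a third choice. For other schemas, [1] suggests changing the class of generators, either by an arbitrary binarization or by using separate parameters for each set of available transitions. Their deterministic time bound has the size of the schema in the exponent of the document size. Our contributions are the following.

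*Arbitrary schemas.* We solve `OPT-GEN`, to any requested precision, without restricting the number of transitions (Theorem 2). The best likelihood is attained if transitions may have priorities, which play the role that probability zero plays in the binary case. We compute the priorities exactly and the probabilities to $k$ bits. We also compute an ordinary ct-generator, with one positive probability per transition, whose likelihood is at least $1-2^{-k}$ times the optimum. The algorithm runs in polynomial time with one round of parallel NP queries. Without an oracle it runs in time
$$2^{O(n)}\cdot N\cdot\mathrm{poly}(\ell+k).$$
Here $n$ is the number of states and labels, $N$ is the total size of the distinct documents, and $\ell$ is the bit length of the counts and domain sizes. The bound given by [1], for binary schemas only, is $\mathrm{poly}(N)^{\mathrm{poly}(|S|)}$. Our exponent stays linear in $n$ even when there are $\Theta(n^2)$ transitions and constraints.

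*Matching lower bounds.* The problem is hard for $\mathrm{FP}^{\mathrm{NP}}_{\parallel}$, and under the Exponential Time Hypothesis (ETH) the factor $2^{O(n)}$ cannot be replaced by $2^{o(n)}$ (Theorem 3). Both statements hold for binary schemas and for very coarse approximation. We also give a non-binary instance whose optimum is not expressible by radicals (Proposition 1). Thus the frequency formula of [1] has no counterpart in general.

*Termination.* An optimal ct-generator may run forever with positive probability. It is asked in [1] which restrictions guarantee termination, and whether schemas can be translated into safe ones. We prove that, given a binary schema and a corpus, it is undecidable whether the optimal generator terminates almost surely (Theorem 4). We also prove that a safe translation preserving the valid skeletons does not always exist (Theorem 5).

*Outline.* Section 2 gives the definitions. Section 3 develops the continuation test, and Section 4 uses it to find optimal generators. Lower bounds appear in Section 5, and termination is treated in Section 6. Section 7 discusses related work and Section 8 concludes.

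## 2 Preliminaries

We recall the model of [1], first for schemas and then for generators.

### 2.1 Schemas and Constraints

The finite set of labels $\mathcal L$ is partitioned into inner labels and leaf labels $\mathcal L_{\mathrm{leaf}}$. A *skeleton* is a finite ordered labeled tree in which nodes with leaf labels, called leaves, have no children. Nodes with inner labels may also be childless.

A *schema* consists of a root label $\mathsf r$ and, for each inner label $\mathsf a$, a deterministic automaton $A_{\mathsf a}$. This automaton reads the labels of the children of an $\mathsf a$-node, followed by an end marker $\dashv$. Different automata have disjoint states. We may assume that accepting states have no outgoing transitions and are entered exactly by the $\dashv$-transitions. We write $Q$ for the set of non-accepting states and $T$ for the set of transitions.

Leaves receive data values, which are subject to three kinds of constraints.

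- A *key* $\mathrm{uniq}(\mathsf a)$ requires the $\mathsf a$-leaves to have distinct values.
- An *inclusion* $\mathsf a\subseteq\mathsf b$ requires each value of an $\mathsf a$-leaf to be the value of a $\mathsf b$-leaf.
- A *domain constraint* confines the values of $\mathsf a$-leaves to a set $\mathrm{dom}(\mathsf a)$.

The default domain is countably infinite. As in [1], labels related by an inclusion have the same domain. Let $F$ be the set of labels with a finite domain. For $\mathsf a\in F$, the size $\kappa_{\mathsf a}=|\mathrm{dom}(\mathsf a)|$ is given in binary.

From now on, a schema $S$ includes its constraints. A skeleton is *valid* if it has root label $\mathsf r$, the automata accept it, and its leaves can be given values that satisfy the constraints. A *corpus* $D$ is a nonempty finite bag of valid skeletons, with multiplicities $D(d)$ written in binary.

### 2.2 Generators and Quality

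Inner nodes are expanded breadth-first and from left to right. Expanding a node means running its automaton to produce its children. The sequence of transitions used for a skeleton $d$ is its *trace* $\xi_d$. A partial trace is *valid* if it is a prefix of the trace of a valid skeleton. The *menu* after a valid partial trace $\xi$ is the set of transitions $t$ such that $\xi t$ is valid. A *continuation test* decides membership in this set. Menus do not depend on any probabilities.

**Definition 1** A *ranked generator* assigns to each transition $t$ a rank $\rho(t)\in\mathbb N$ and a weight $w(t)>0$. From a menu $M$, it picks one of the transitions of least rank in $M$, with probability proportional to its weight. It is *plain* if all ranks are equal.

After normalizing the weights at each state, plain generators are exactly the ct-generators of [1] with positive probabilities. A transition of probability zero, taken only when forced, is a transition of higher rank. In particular, for binary schemas the ranked generators are exactly the generators considered in [1].

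Let $m(M,t)$ be the number of times, counted with multiplicity, that the traces of $D$ choose $t$ from the menu $M$. The pair $(M,t)$ is *observed* if $m(M,t)>0$. The *quality* of a generator $G$ is
$$\mathrm{quality}(G,D)=\prod_d\Pr(d\mid G)^{D(d)}=\prod_{(M,t)\text{ observed}}\Pr\nolimits_G(t\mid M)^{m(M,t)}.\tag{1}$$
This product has one factor per state, and each factor depends only on the parameters of its state.

Let $\mathrm{OPT}$ be the supremum of the quality over plain generators. The choice probabilities of a ranked generator $(\rho,w)$ are the limits, as $\delta\to0$, of those of the plain generators with weights $w(t)\delta^{\rho(t)}$. So no ranked generator exceeds $\mathrm{OPT}$. One that attains it is *optimal*.

*Example 1* Suppose that at some state the corpus chooses $t_1$ from $\{t_1,t_2\}$ and $t_2$ from $\{t_2,t_3\}$. The ranks $0,1,2$ give both choices probability 1. Positive probabilities only approach this value. Giving probability zero to both $t_2$ and $t_3$ leaves the second choice undefined.

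We use the size measures
$$n=|Q|+|\mathcal L|,\qquad s=|T|\le n^2,\qquad N=\sum_{d:\,D(d)>0}|\xi_d|,\qquad W=\sum_dD(d)\,|\xi_d|.$$
At most $n$ transitions leave any state. We let $\ell$ be the largest bit length among $W$ and the numbers $\kappa_{\mathsf a}$. The class $\mathrm{FP}^{\mathrm{NP}}_{\parallel}$ consists of the functions computable in polynomial time with one round of nonadaptive NP queries.

## 3 Continuation Tests

In this section we express the validity of a partial trace by counting conditions, and then solve these conditions in time $2^{O(n)}$.

### 3.1 Counting Conditions

A set $P\subseteq\mathcal L_{\mathrm{leaf}}$ is *closed* if $\mathsf a\in P$ implies $\mathsf b\in P$ for each inclusion $\mathsf a\subseteq\mathsf b$. A vector $y$ is *monotone* if $y_{\mathsf a}\le y_{\mathsf b}$ for each such inclusion. A *$P$-triple* $(y,v,u)$ consists of

- a monotone $y\in\mathbb N^{\mathcal L_{\mathrm{leaf}}}$ supported on $P$,
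- a vector $v\in\mathbb N^{\mathcal L_{\mathrm{leaf}}}$ supported on the non-key labels of $P$, and
- a vector $u\in\mathbb N^F$.

The first lemma is a form of the encoding used in [5, 8].

**Lemma 1** *A skeleton accepted by the automata, with leaf counts $x$, is valid if and only if there are a closed set $P$ and a $P$-triple such that $x=\mathbf 1_P+y+v$ and $\kappa=(\mathbf 1_P+y)|_F+u$.*

*Proof* Given values that satisfy the constraints, let $P$ be the set of labels that occur. For $\mathsf a\in P$, let $1+y_{\mathsf a}$ be the number of distinct values of $\mathsf a$-leaves. The two equations then define suitable $v$ and $u$.

Conversely, put $j=\mathbf 1_P+y$. This vector is monotone, and $j_{\mathsf a}$ is at most $x_{\mathsf a}$ and at most the domain size. It equals $x_{\mathsf a}$ for keys, and it vanishes only if $x_{\mathsf a}=0$. Enumerate each domain, using the same order for equal domains. Assign to the $\mathsf a$-leaves exactly the first $j_{\mathsf a}$ values. All constraints then hold. □

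Let $X=Q\cup\mathcal L_{\mathrm{leaf}}$. We view a transition as consuming one token at its source state. A $\dashv$-transition produces nothing. Any other transition *produces* a token at its target state and a second token: at its label $\mathsf a$ if this is a leaf label, and at the initial state of $A_{\mathsf a}$ otherwise. Let $\Delta_t\in\mathbb Z^X$ be the net effect of $t$, so that $\|\Delta_t\|_1\le3$. Let $\Delta$ be the matrix with these columns.

Generation starts with one token at the initial state of $A_{\mathsf r}$. The *configuration* $c\in\mathbb N^X$ after a partial trace therefore counts the leaves produced so far and the states of the unfinished nodes. Put $U_0=\{q\in Q:c_q>0\}$.

Call $z\in\mathbb N^T$ *connected* if the source of every transition in its support is reachable from $U_0$. Reachability is taken in the graph with an edge from the source of each $t\in\mathrm{supp}(z)$ to each state that $t$ produces.

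**Lemma 2 (from [7])** *A partial trace with configuration $c$ can be completed, ignoring the constraints, by using each transition $t$ exactly $z_t$ more times if and only if $z$ is connected and $c+\Delta z$ vanishes on $Q$.*

*Proof* Each transition consumes a single token, so we have a communication-free Petri net. Esparza's theorem [7] states that in such a net, $z$ counts the transitions of a firing sequence from $c$ exactly when $c+\Delta z\ge0$ and $z$ is connected. A completion is a firing sequence that empties $Q$. Conversely, given such a sequence, attach each firing to the token it consumes. This gives a derivation for every unfinished node, and these derivations can be traversed in breadth-first order. □

### 3.2 A Single-Exponential Test

The conditions above may have $\Theta(n^2)$ unknowns and $\Theta(n^2)$ inequalities, besides connectivity. We keep all three out of the exponent. Two published results are needed.

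- *Beck–Fiala* ([2]; see [13, Theorem 7]). If every column of a real matrix $A$ has $\ell_1$-norm at most $\tau$, then some 0/1 vector $o$ satisfies $\|A(o-\frac12\mathbf 1)\|_\infty\le\tau$.
- *Papadimitriou* [19]. Consider $h$ linear equations in $p$ unknowns, with integer coefficients and right-hand sides of absolute value at most $\alpha$. If they have a solution in $\mathbb N^p$, they have one with entries at most $p(h\alpha)^{2h+1}$.

**Theorem 1** *Given a schema and the configuration $c$ of a partial trace, validity of the trace can be decided in deterministic time $2^{O(n)}\mathrm{poly}(\beta)$, where $\beta$ bounds the bit lengths of the entries of $c$ and $\kappa$. The problem is also in NP.*

*Proof* We first remove connectivity, and then solve the remaining system by repeated halving.

*Connectivity.* Define *seeds* inductively. The pair $(U_0,0)$ is a seed. Let $(U,g)$ be a seed, and let $t$ have its source in $U$ and produce a state outside $U$. Then $(U',g+\Delta_t)$ is a seed, where $U'$ is $U$ together with the states that $t$ produces.

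Each step enlarges $U$, so $\|g\|_1\le3n$. At most $2^n\binom{4n}{n}$ vectors of $\mathbb Z^X$ satisfy this bound. Hence there are $2^{O(n)}$ seeds, and a graph search lists them in time $2^{O(n)}$.

We claim that the vectors $\Delta z'$ with $z'$ connected are exactly the vectors $g+\Delta z$, where $(U,g)$ is a seed and $z\in\mathbb N^T$ uses only transitions with source in $U$. In one direction, the transitions that built the seed make all of $U$ reachable, so adding them to $z$ gives a connected vector. In the other, take a connected $z'$ and grow a seed with transitions of $\mathrm{supp}(z')$ for as long as possible. No transition is used twice. By connectivity, the final $U$ contains the sources of all transitions in $\mathrm{supp}(z')$. Subtracting the transitions used from $z'$ gives $z$.

Fix a seed $(U,g)$ and a closed set $P$. Call $\omega=(z,y,v,u)$ *admissible* if $z\in\mathbb N^T$ uses only transitions with source in $U$ and $(y,v,u)$ is a $P$-triple. Extend leaf vectors by zeros on $Q$, and put
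$$\Phi(\omega)=\big(\Delta z-y-v,\ \ y|_F+u\big),\qquad b=\big(\mathbf 1_P-c-g,\ \ \kappa-\mathbf 1_P|_F\big).$$
These vectors have at most $2n$ coordinates. By the claim and Lemmas 1 and 2, the trace is valid exactly when, for some seed and some closed $P$, an admissible $\omega$ satisfies $\Phi(\omega)=b$. We try all $2^{O(n)}$ choices of the seed and of $P$.

*Halving.* Say that an admissible $\omega$ has *level $i$* if $\|z\|_1\le2^i+8$ and all entries of $y,v,u$ are at most $2^i$. Write monotonicity with slack variables and apply Papadimitriou's bound. This gives a computable $I=\mathrm{poly}(n,\beta)$ such that, if a solution exists, one of level $I$ exists. Guessing the construction of the seed, the set $P$, and this solution proves membership in NP.

Let $\omega$ have level $i\ge1$. We show that $\omega=\omega'+\omega''$ with $\omega',\omega''$ admissible of level $i-1$ and
$$\|\Phi(\omega')-\tfrac12\Phi(\omega)\|_\infty=\|\Phi(\omega'')-\tfrac12\Phi(\omega)\|_\infty\le5.\tag{2}$$
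Apply the Beck–Fiala theorem to the columns $(\Delta_t,1)$ for which $z_t$ is odd. Their $\ell_1$-norms are at most 4. We obtain a rounding $z'$ of $z/2$, with each entry rounded up or down, such that
$$\|\Delta(z'-z/2)\|_\infty\le4\qquad\text{and}\qquad\big|\,\|z'\|_1-\|z\|_1/2\,\big|\le4.$$
Set $\omega'=(z',\lfloor y/2\rfloor,\lfloor v/2\rfloor,\lfloor u/2\rfloor)$ and $\omega''=\omega-\omega'$.

Both $\lfloor y/2\rfloor$ and $\lceil y/2\rceil$ are monotone, and no support grows, so both parts are admissible. This is why the inclusions need no coordinates in $\Phi$. Both parts have level $i-1$, since $(2^i+8)/2+4=2^{i-1}+8$. Rounding $y,v,u$ adds an error of at most 1 in each coordinate, which gives (2).

*Dynamic program.* For $0\le i\le I$, let $B_i$ be the set of integer points within $\ell_\infty$-distance 10 of $2^{i-I}b$. Then $|B_i|\le21^{2n}$. Compute
$$R_0=B_0\cap\{\Phi(\omega):\omega\text{ has level }0\},\qquad R_i=B_i\cap(R_{i-1}+R_{i-1}).$$
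There are at most $(s+1)^9\,8^n$ tuples of level 0. So the computation takes time $2^{O(n)}\mathrm{poly}(\beta)$.

Sums of admissible tuples are admissible. Hence every element of $R_i$ is the image of an admissible tuple. Conversely, if $\omega$ has level $i$ and $\Phi(\omega)\in B_i$, then $\Phi(\omega)\in R_i$. This follows by induction on $i$, because by (2) the images of both halves lie within $10/2+5=10$ of $2^{i-1-I}b$. Thus a solution exists if and only if $b\in R_I$. □

For the empty trace, Theorem 1 decides satisfiability of the schema within the same bound.

## 4 An Optimal Generator

We now turn to `OPT-GEN`. The *comparison graph* has vertex set $T$. It has an edge $t\to t'$ whenever some observed pair $(M,t)$ has $t'\in M\setminus\{t\}$. Let $K(t)$ be the strongly connected component of $t$. Let $\rho^*(t)$ be the length of a longest path that ends at $K(t)$ in the acyclic graph of components.

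For an observed pair $(M,t)$, put $M_t=M\cap K(t)$. For $\theta\in\mathbb R^T$, let $\pi_\theta(\cdot\mid M_t)$ be the distribution on $M_t$ proportional to $e^{\theta}$. Define
$$\Lambda(\theta)=\sum_{(M,t)\text{ observed}}m(M,t)\ln\pi_\theta(t\mid M_t).$$
This function is concave, and adding a constant to $\theta$ on one component leaves it unchanged. Fix a representative of each component, and let $E$ be the space of vectors that vanish at the representatives.

> **Algorithm 1:** `OPT-GEN` for arbitrary schemas
>
> **Input:** schema $S$, corpus $D$, precision $k\ge1$ in unary
> **Output:** ranked generator $\tilde G$, plain generator $G$
>
> 1. Compute the menu at every position of every distinct trace, and the counts $m(M,t)$.
> 2. Compute the comparison graph and $\rho^*$. Set $\eta=2^{-k}/(3W)$.
> 3. Find rational weights $w$ with $|\ln w(t)-\theta^*_t|\le\eta$ for all $t$, where $\theta^*$ maximizes $\Lambda$ on $E$.
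> 4. Set $\delta=\eta\cdot\min_tw(t)\big/\sum_tw(t)$.
> 5. Return $\tilde G=(\rho^*,w)$ and the plain generator $G$ with weights $w(t)\delta^{\rho^*(t)}$.

**Theorem 2** *Every schema $S$ and corpus $D$ have an optimal ranked generator $G^*$ such that the outputs of Algorithm 1 satisfy the following.*

1. *$\tilde G$ has the ranks of $G^*$, and each of its choice probabilities is within a factor $\exp(\pm2^{-k})$ of that of $G^*$.*
2. *$\mathrm{quality}(G,D)\ge(1-2^{-k})\,\mathrm{OPT}$.*

*The algorithm can be run in $\mathrm{FP}^{\mathrm{NP}}_{\parallel}$, and also deterministically in time $2^{O(n)}N\,\mathrm{poly}(\ell+k)$. For binary schemas, $G^*$ is rational and can be computed exactly within these bounds.*

*Proof* We identify the optimum, bound its parameters, and then analyze the algorithm.

*Reduction to $\Lambda$.* Let $(M,t)$ be observed. There is an edge from $t$ to every other element of $M$, and $\rho^*$ strictly increases along edges between components. So the elements of least rank in $M$ are exactly those of $M_t$. By (1), the generator $(\rho^*,e^\theta)$ has quality $e^{\Lambda(\theta)}$. The plain generator with weights $e^\theta$ has quality at most $e^{\Lambda(\theta)}$, because $M_t\subseteq M$. Therefore $\ln\mathrm{OPT}=\sup_E\Lambda$.

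*Existence.* All terms of $\Lambda$ are nonpositive, and $\Lambda(0)\ge-W\ln s$. Suppose $\Lambda(\theta)\ge\Lambda(0)$. Take an edge $t\to t'$ inside a component, witnessed by $(M,t)$. Then
$$-W\ln s\le\ln\pi_\theta(t\mid M_t)\le\theta_t-\theta_{t'}.$$
Following paths to and from the representatives shows that such $\theta\in E$ form a bounded set. This set is closed, so a maximizer $\theta^*\in E$ exists. Put $G^*=(\rho^*,e^{\theta^*})$. By the invariance of $\Lambda$, its full gradient vanishes at $\theta^*$.

*Size of the maximizer.* The bound just obtained is exponential in $\ell$, so we improve it. Split a component $K$ into nonempty parts $A$ and $B$, and suppose that each value of $\theta^*$ on $A$ exceeds each value on $B$ by at least $\gamma$. The derivative in direction $\mathbf 1_B$ gives
$$\sum_{(M,t):\,t\in K}m(M,t)\big(\mathbf 1[t\in B]-\pi_{\theta^*}(B\mid M_t)\big)=0.$$
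Terms with $M_t\subseteq B$ vanish. In all other terms, $\pi_{\theta^*}(B\mid M_t)\le se^{-\gamma}$. At least one of these other terms has $t\in B$, because some edge goes from $B$ to $A$. Hence $1\le Wse^{-\gamma}$.

So consecutive values of $\theta^*$ on a component, in sorted order, differ by at most $\ln(sW)$. It follows that
$$\|\theta^*\|_\infty\le R:=s\lceil\log_2(2sW)\rceil.$$

*Curvature.* Let $\theta\in E$ satisfy $\|\theta\|_\infty\le R+2$, and put $h=\theta-\theta^*$. On the segment from $\theta^*$ to $\theta$, every element of every $M_t$ has probability at least $p_0=e^{-2(R+2)}/s$. The second derivative of $\Lambda$ in direction $h$ is
$$-\sum_{(M,t)}m(M,t)\sum_{\{a,a'\}\subseteq M_t}\pi(a\mid M_t)\,\pi(a'\mid M_t)\,(h_a-h_{a'})^2.$$
Suppose $h\ne0$. Since $h$ vanishes at the representatives, some edge $t\to t'$ inside a component has $|h_t-h_{t'}|\ge\|h\|_\infty/s$. The pair $\{t,t'\}$ occurs in the sum. Taylor's formula gives
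$$\Lambda(\theta^*)-\Lambda(\theta)\ge\frac{p_0^2}{2s^2}\,\|\theta-\theta^*\|_\infty^2.\tag{3}$$
Together with concavity, this also shows that $\theta^*$ is unique.

*Step 3.* There is nothing to do if $E=\{0\}$. Otherwise we use the ellipsoid method in the following form [9, Theorem 4.3.13]. Given a rational box, a rational $\varepsilon>0$, and an oracle that evaluates a convex function to any precision, it returns a rational point within distance $\varepsilon$ of the box. The value at this point exceeds by at most $\varepsilon$ the value at any point whose $\varepsilon$-ball lies in the box. The time and the number of oracle calls are polynomial in the dimension and the bit lengths.

Apply this to $-\Lambda$ and the box of radius $R+1$ in $E$. Take $\varepsilon\le p_0^2\eta^2/(8s^2)$ of bit length $\mathrm{poly}(s,\ell,k)$. By (3), the resulting point $\theta$ satisfies $\|\theta-\theta^*\|_\infty\le\eta/2$. Then compute rationals $w(t)$ with $|\ln w(t)-\theta_t|\le\eta/2$. They have polynomial bit length, since $\|\theta\|_\infty\le R+2$. Each term of $\Lambda$ can be evaluated in polynomial time, by subtracting the largest coordinate in $M_t$ before exponentiating.

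*Accuracy.* The choice probabilities of $\tilde G$ are within a factor $e^{\pm2\eta}$ of those of $G^*$. This proves item 1.

In $G$, the choice of $\delta$ ensures that the transitions of a menu that are not of least rank have total weight at most $\eta$ times that of the others. So each observed choice has, under $G$, at least $e^{-3\eta}$ times its probability under $G^*$. The corpus makes $W$ choices, and $e^{-3\eta W}\ge1-2^{-k}$. This proves item 2.

*Complexity.* Step 1 makes at most $nN$ continuation tests, all determined by the input. Their configurations are maintained incrementally and have entries of $O(\ell)$ bits. By Theorem 1, the tests can be answered by one round of NP queries, or in total time $2^{O(n)}N\,\mathrm{poly}(\ell)$. There are at most $N$ observed pairs, so the other steps take time $N\,\mathrm{poly}(n,\ell,k)$.

If $S$ is binary, each component is a singleton or a pair $M=\{t,t'\}$. For a pair, the optimal weights are in the ratio $m(M,t):m(M,t')$, which is computed exactly. □

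For binary schemas, $G^*$ is the generator returned by Algorithm 2 of [1]. So Theorem 2 contains their Theorem 4.

## 5 Lower Bounds

Hardness of continuation tests does not by itself imply hardness of learning, since the corpus already supplies a completion for each of its own prefixes. We show that the optimum also reveals which of the *unused* alternatives were available.

**Theorem 3** *Consider the following task: given $S$, $D$, and $j\ge0$ in unary, output a rational ranked generator of quality at least $2^{-2^j}\mathrm{OPT}$.*

1. *The task is complete for $\mathrm{FP}^{\mathrm{NP}}_{\parallel}$ under polynomial-time reductions that make one call to it.*
2. *Under ETH, it cannot be solved in time $2^{o(n)}$ times a polynomial in the input size, for any fixed $j$.*

*Both lower bounds hold for binary schemas with a single, acyclic automaton and only inclusion constraints, and for corpora with two distinct documents.*

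*Proof* Membership follows from Theorem 2 with $k=1$.

Let $\varphi$ be a 3-CNF formula with $v$ variables and $h$ clauses. Introduce leaf labels $\mathsf c_1,\dots,\mathsf c_h$ for the clauses. Let $P_i$ and $N_i$ be words listing the clauses satisfied by setting variable $i$ to true and to false. The *gadget* of $\varphi$ reads
$$(\mathsf{on}\mid\mathsf{off})\ \big(\mathsf{all}\ \mathsf c_1\cdots\mathsf c_h\ \mid\ \mathsf{try}\ Y_1\cdots Y_v\big),\qquad Y_i=(\mathsf{pos}\,P_i\mid\mathsf{neg}\,N_i).$$
Its constraints are $\mathsf{on}\subseteq\mathsf c_i$ for all $i$. The natural automaton is binary and acyclic, and has $O(v+h)$ states. Both $\mathsf{on}$ and $\mathsf{off}$ lead to the same state $q$.

For a list of formulas, the root automaton is the concatenation of their gadgets, over disjoint labels, followed by $\dashv$. The document $d_1$ chooses $\mathsf{on}$ and $\mathsf{all}$ in every gadget. The document $d_2$ chooses $\mathsf{off}$, $\mathsf{try}$, and then always $\mathsf{pos}$. Both are valid. Give each the multiplicity $\mu=3\cdot2^j$.

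At the state $q$ of a gadget, the menu in $d_2$ contains both transitions. The menu in $d_1$ contains $\mathsf{try}$ exactly when $\varphi$ is satisfiable. Let $p$ be the probability of choosing $\mathsf{all}$ from the full menu. The factor of $q$ in (1) is
$$(p(1-p))^\mu\ \text{ if $\varphi$ is satisfiable},\qquad(1-p)^\mu\ \text{ otherwise}.$$
The respective maxima are $4^{-\mu}$ and $1$.

If $p<1/4$ in the first case, or $p\ge1/4$ in the second, the factor is at most $(3/4)^\mu<2^{-2^j}$ times its maximum. Since $\mathrm{OPT}$ is the product of the maxima of all factors, such a generator is not a correct output. So in every correct output, $\varphi$ is satisfiable if and only if $p\ge1/4$.

One call therefore answers any list of satisfiability queries, which proves item 1. For a single formula we have $n=O(v+h)$. By the sparsification lemma, ETH excludes time $2^{o(v+h)}$ for 3-SAT [11]. This proves item 2. □

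The next result explains why Theorem 2 uses approximation for non-binary schemas.

**Proposition 1** *There are a schema and a corpus for which, in every optimal generator, the ratio of the probabilities of two transitions in one menu is not expressible by radicals over $\mathbb Q$.*

*Proof* Indices are taken modulo 5. Let $\mathsf a_1,\dots,\mathsf a_5$ be keys with one-element domains, so that each can occur at most once. The root automaton reads an unconstrained leaf label $\mathsf e_i$, and then the three labels $\mathsf a_j$ with $j\notin\{i,i+1\}$. It is then in a state $q$ that does not depend on $i$. From $q$ it reads any one $\mathsf a_j$, followed by $\dashv$.

The menu at $q$ is $\{\mathsf a_i,\mathsf a_{i+1}\}$. Let $d_i$ begin with $\mathsf e_i$ and choose $\mathsf a_i$ at $q$. Give these documents the multiplicities $(m_1,\dots,m_5)=(1,1,1,1,37)$.

Positive quality requires $\rho(\mathsf a_i)\le\rho(\mathsf a_{i+1})$ at $q$ for all $i$, so the five ranks are equal. Optimal weights $w_i$ therefore maximize $\sum_im_i\ln\frac{w_i}{w_i+w_{i+1}}$. Put $x_i=m_iw_{i+1}/(w_i+w_{i+1})$. The derivative with respect to $\ln w_i$ is $x_i-x_{i-1}$. Hence all $x_i$ have a common value $x$, and $w_{i+1}/w_i=x/(m_i-x)$.

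Let $u=w_2/w_1=x/(1-x)$. Four of the five ratios equal $u$, and the last equals $u/(37+36u)$. Their product is 1, so
$$u^5-36u-37=0.$$
Modulo 5 this is the irreducible Artin–Schreier polynomial $u^5-u-2$, so it is irreducible over $\mathbb Q$. It is positive at $-2$ and negative at $0$, and its derivative has two real zeros. Thus it has exactly three real roots. Its Galois group contains a 5-cycle and a transposition, so it is $S_5$, which is not solvable. □

## 6 Termination Probability

Without constraints, the generator learned in [1] terminates with probability 1. With constraints it need not [1, Theorems 3 and 5]. We show that this can neither be detected by an algorithm nor always be avoided by rewriting the schema.

### 6.1 Deciding Termination

**Theorem 4** *It is undecidable whether the optimal generator for a given schema and corpus terminates with probability 1. This holds for binary schemas with only key and inclusion constraints and corpora of two documents, even when the optimal choice probabilities are unique.*

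*Proof* We reduce from the following problem. The input is a system of inequalities $f_j(x)\le g_j(x)$ for $1\le j\le J$. Each side has the form $\sum_{i=1}^h(\alpha_ix_i+\beta_ix_i^2)$ with coefficients in $\mathbb N$. The question is whether there is a solution $x\in\mathbb N^h$ with $x_1>0$.

Hilbert's tenth problem over $\mathbb N$, which is undecidable [18], reduces to this one. Introduce an unknown for each subexpression. Replace the constant 1 by a new unknown $x_1$ with $x_1=x_1^2$. Replace each product $xy=z$ by $u=x+y$ and $u^2=x^2+y^2+2z$. Finally, write each equation as two inequalities.

*The schema.* The inner labels are $\mathsf r,\mathsf H,\mathsf E$, and $\mathsf Z_i,\mathsf U_i,\mathsf V_i$ for $1\le i\le h$. The constraints are
$$\mathrm{uniq}(\mathsf{cost}),\quad\mathsf{cost}\subseteq\mathsf{pay},\quad\mathrm{uniq}(\mathsf{lhs}_j),\quad\mathsf{lhs}_j\subseteq\mathsf{rhs}_j,\quad\mathsf{flag}\subseteq\mathsf{ack}.$$
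An accepted skeleton is thus valid exactly when $\#\mathsf{cost}\le\#\mathsf{pay}$, $\#\mathsf{lhs}_j\le\#\mathsf{rhs}_j$ for all $j$, and $\mathsf{ack}$ occurs if $\mathsf{flag}$ does.

Let $\tau_i$ be a word in which the numbers of $\mathsf{lhs}_j$ and $\mathsf{rhs}_j$ are the coefficients of $x_i^2$ in $f_j$ and $g_j$. Define $\sigma_i$ likewise from the coefficients of $x_i$, and append one $\mathsf{flag}$ to $\sigma_1$. The allowed sequences of children are
$$\mathsf r\to\mathsf Z_1\cdots\mathsf Z_h\mathsf H,\qquad\mathsf Z_i\to\mathsf Z_i\mid\mathsf U_i,\qquad\mathsf H\to\mathsf H\mid\mathsf E,$$
$$\mathsf U_i\to\epsilon\mid\mathsf{cost}\ \sigma_i\,\tau_i\,\mathsf V_i\mathsf V_i\mathsf U_i,\qquad\mathsf V_i\to\epsilon\mid\mathsf{cost}\ \tau_i\,\mathsf V_i.$$
These automata branch only at their initial states. The automaton of $\mathsf E$ starts at $e_1$ and has the following branching states.

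| State | First choice | Second choice |
|---|---|---|
| $e_1$ | $\mathsf{eq}$, go to $e_3$ | $\mathsf{no}$, go to $e_2$ |
| $e_2$ | $\mathsf{quit}$, go to $e_5$ | $\mathsf{pay}$, go to $e_1$ |
| $e_3$ | $\dashv$ | $\mathsf{no}$, go to $e_4$ |
| $e_4$ | $\mathsf{no}$, go to $e_3$ | $\mathsf{ack}$, go to $e_3$ |
| $e_5$ | $\dashv$ | $\mathsf{ack}\ \mathsf{rhs}_1\cdots\mathsf{rhs}_J$, return to $e_5$ |

*The menus.* Until $\mathsf{eq}$ or $\mathsf{quit}$ is chosen, every partial trace is valid. Indeed, the unique $\mathsf E$-node can still produce arbitrarily many $\mathsf{pay}$, $\mathsf{rhs}_j$, and $\mathsf{ack}$ leaves.

Consider a run in which every $\mathsf U_i$- and $\mathsf V_i$-node expanded before $\mathsf E$ chooses $\mathsf{cost}$. The $\mathsf E$-node is last at its depth. So when its expansion begins, exactly the other inner nodes of at most that depth have been expanded. Let $x_i$ be the number of $\mathsf U_i$-nodes among them.

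There are $2(p-1)$ nodes labeled $\mathsf V_i$ at the depth of the $p$-th $\mathsf U_i$-node. The number of expanded nodes labeled $\mathsf U_i$ or $\mathsf V_i$ is therefore $\sum_{p=1}^{x_i}(2p-1)=x_i^2$. At this moment,
$$\#\mathsf{cost}=C:=\textstyle\sum_ix_i^2,\qquad\#\mathsf{lhs}_j=f_j(x),\qquad\#\mathsf{rhs}_j=g_j(x),\qquad\#\mathsf{flag}=x_1.$$

No $\mathsf{pay}$ can follow $\mathsf{eq}$ or $\mathsf{quit}$, so neither is available while $\#\mathsf{pay}<C$. If one of them is chosen when $\#\mathsf{pay}=C$, all remaining $\mathsf U_i$- and $\mathsf V_i$-nodes are forced to be childless. Consequently, when $\#\mathsf{pay}=C$, the menus are as follows.

- At $e_1$, the choice $\mathsf{eq}$ is available exactly when $x$ solves the system.
- At $e_2$, the choice $\mathsf{quit}$ is available.
- At $e_3,e_4,e_5$, all choices other than $\dashv$ are available.
- At $e_3$, the choice $\dashv$ is available exactly when $x_1=0$ or an $\mathsf{ack}$ has been produced.
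- At $e_5$, the choice $\dashv$ is available from some round of the loop onward.

*The intended behavior.* Call a generator *faithful* if it acts as follows whenever both choices are available.

- (a) $\mathsf Z_i$ and $\mathsf H$ take each choice with positive probability.
- (b) $\mathsf U_i$ and $\mathsf V_i$ take $\mathsf{cost}$, and $e_2$ and $e_4$ take their first choice, with probability 1.
- (c) $e_1$, $e_3$, and $e_5$ take their first choice with positive probability.

Under a faithful generator, $\mathsf E$ is reached almost surely. Every $x\in\mathbb N^h$ arises with positive probability: place $\mathsf E$ at depth $L=2+\max_ix_i$, and the first $\mathsf U_i$ at depth $L+1-x_i$. The $\mathsf E$-node then produces exactly $C$ leaves $\mathsf{pay}$, and chooses $\mathsf{eq}$ or $\mathsf{quit}$.

After $\mathsf{quit}$, or after $\mathsf{eq}$ with $x_1=0$, the expansion of $\mathsf E$ ends almost surely. So does the rest of the run, since the remaining $\mathsf Z_i$-chains are almost surely finite and all other pending nodes are childless. After $\mathsf{eq}$ with $x_1>0$, the run alternates between $e_3$ and $e_4$ forever. Hence a faithful generator terminates almost surely if and only if the system has no solution with $x_1>0$.

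*The corpus.* We use two documents. In both, the $\mathsf U_i$- and $\mathsf V_i$-nodes expanded before $\mathsf E$ choose $\mathsf{cost}$, and the later ones are childless.

In $d_1$, the $\mathsf E$-node has depth 2 and each first $\mathsf U_i$ has depth 3. So $x=0$, which solves the system. The children of $\mathsf E$ are $\mathsf{eq}\ \mathsf{no}\ \mathsf{no}$.

In $d_2$, the $\mathsf E$-node has depth 3 and each first $\mathsf U_i$ has depth 2. So $x=(2,\dots,2)$. The children of $\mathsf E$ are
$$(\mathsf{no}\ \mathsf{pay})^{4h}\ \mathsf{no}\ \mathsf{quit}\ (\mathsf{ack}\ \mathsf{rhs}_1\cdots\mathsf{rhs}_J)^{a},\qquad a=1+\max_jf_j(2,\dots,2).$$

Both documents are valid. Consider the choices they make from two-element menus. Both choices of $\mathsf Z_i$ occur in $d_1$, and both choices of $\mathsf H$ occur in $d_2$. Each choice named in (b) occurs, and its alternative is taken only when forced. The choices named in (c) occur in $d_1$ for $e_1$ and $e_3$, and in $d_2$ for $e_5$.

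So every branching state has an unforced observation. Its factor in (1) is maximized only by the relative frequencies of its unforced choices. The optimal choice probabilities are therefore unique, and they are faithful. □

### 6.2 Translation to Safe Schemas

Call two schemas *equivalent* if they have the same valid skeletons. Call a schema *safe* if, for every corpus, some optimal generator terminates with probability 1.

**Theorem 5** *There is a non-recursive schema $S$ with no safe equivalent. More strongly, every schema equivalent to $S$ has a corpus for which every ranked generator of positive quality has termination probability less than 1.*

*Proof* Let the root of $S$ read $(\mathsf a\mid\mathsf b\mid\mathsf c\mid\mathsf d)^*\dashv$. Make the four leaf labels keys, and require $\mathsf a\subseteq\mathsf b\subseteq\mathsf c\subseteq\mathsf d\subseteq\mathsf a$. The valid skeletons correspond to the *balanced* words, in which the four letters occur equally often.

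Take an equivalent schema, and let $Q_0$ be the set of states of its root automaton reached by words over the four letters. Every word extends to a balanced word. So every menu consists of the four letter transitions, together with $\dashv$ if the word read so far is balanced.

For each letter transition from $Q_0$, put in the corpus a balanced word that uses it. For each state $q$ reached by a balanced word, fix such a word $u_q$ and add $u_q\mathsf{abcd}$ to the corpus.

Let $G$ have positive quality. At each state of $Q_0$, each letter is chosen from a menu containing the other three, so the four letters have equal rank. Their normalized weights define a Markov chain on $Q_0$ in which every letter has positive probability. Conditioned on not choosing $\dashv$, a step of $G$ is a step of this chain.

Run the chain forever and track the vector $(\#\mathsf a-\#\mathsf d,\ \#\mathsf b-\#\mathsf d,\ \#\mathsf c-\#\mathsf d)$. We claim that, almost surely, it vanishes only finitely often. Transient states of the chain are visited finitely often. At the successive visits to a recurrent state $q$, the vector performs a random walk on $\mathbb Z^3$ with independent, identically distributed steps.

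Let $\mathsf e\in\{\mathsf a,\mathsf b,\mathsf c\}$. For some $i\ge0$ and $p\ge1$, the words $\mathsf e^i$ and $\mathsf e^{i+p}$ lead from $q$ to the same state. Some word $v$ leads from there back to $q$. Comparing the closed walks $\mathsf e^iv$ and $\mathsf e^{i+p}v$ shows that the group generated by the steps contains $p$ times the unit vector of $\mathsf e$. This group thus has rank 3. A lattice random walk whose steps generate a group of rank at least 3 is transient [21, Section 8]. The claim follows.

Almost surely, then, the chain has a last balanced prefix. Some particular balanced word is last with positive probability; let $q$ be the state it reaches. By the Markov property, the chain started at $q$ has positive probability of producing no nonempty balanced prefix.

Since $u_q\mathsf{abcd}$ is in the corpus, $G$ produces $u_q$ and continues with positive probability. From then on, with positive probability, $\dashv$ never enters the menu again. □

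## 7 Related Work

The closest work is [1], from which we take the model, the problem, and the idea of recording the available alternatives along the corpus. The oracle calls of its algorithm are already nonadaptive. That paper gives no lower bound for `OPT-GEN`. It proposes enforcing termination by a bound on document size. This changes the set of valid skeletons, so it does not conflict with Theorem 5.

Satisfiability of schemas with unary keys and inclusions was shown NP-complete by Fan and Libkin [8], and David, Libkin, and Tan [5] gave a further reduction to integer programming. Such encodings have one unknown per transition. Combined with Lenstra's algorithm [16], they already give fixed-parameter tractability. Combined with the recent single-exponential algorithm of [12], they give the factor $2^{O(n+s)}$. This matches Theorem 1 when $s=O(n)$, as for binary schemas, but $s$ can be quadratic in $n$.

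The halving dynamic program and its analysis by discrepancy are due to Jansen and Rohwedder [13]. Our seeds adapt the grouping of spanning trees by degree sequence, used by Berger, Kozma, Mnich, and Vincze [3] for the many-visits traveling salesman problem. We combine these ideas with the fact that halving preserves the inclusion inequalities. Integer programs with polyhedral constraints on the image are studied in [6].

Choosing from a menu in proportion to fixed weights is Luce's model [17]. The role of strong connectivity in its likelihood goes back to Zermelo [22]; see also Hunter [10]. Qu, Galichon, Gao, and Ugander [20] show that its estimation is equivalent to matrix scaling, which Kalantari and Khachiyan [14] solved by the ellipsoid method. The numerical part of Section 4 adapts this known theory. We proved the bounds directly to cover comparison graphs that are not strongly connected and multiplicities written in binary. The same masked likelihood has recently been studied for language models by Kim [15].

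Bonnet, Kiefer, and Lin [4] proved that almost-sure reachability of semilinear sets is undecidable for probabilistic basic parallel processes. In Theorem 4 the target is termination itself, counts affect the run only through continuation tests, and the probabilities are those learned from a corpus.

## 8 Conclusions

Optimal ct-generators can be computed to any precision for all schemas with unary key, inclusion, and domain constraints. The problem is complete for $\mathrm{FP}^{\mathrm{NP}}_{\parallel}$, and under ETH its dependence on the number of states and labels is $2^{\Theta(n)}$. Termination of the resulting generator is undecidable, and it cannot always be ensured by passing to an equivalent schema.

Theorem 4 concerns a schema together with a corpus. We do not know whether safety of a schema, which quantifies over all corpora, is decidable. The schemas in that proof are recursive, so deciding termination for non-recursive schemas also remains open.
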